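# Degrees of Freedom without Operator Concentration: A Short Proof of the Approximation Bound for Linear Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear attention replaces the softmax kernel by an inner product of finitely many features. Nishikawa, Higuchi and Suzuki (2025) showed that the statistical *degrees of freedom* control how many features suffice, both for the kernel and for the attention-weighted sum. Their proof depends on a Bernstein inequality for random operators, and through it on Lieb's concavity theorem. In this paper, we give a short, self-contained proof that needs no operator concentration. Each error in the theorem is the norm of an average of independent vectors, and one scalar induction controls both. The constants are no larger than those of the original proof. We use the sample size condition stated in the appendix of that paper, and show by example that the different exponent printed in its main text cannot hold.

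## 1 Introduction

The cost of softmax attention in Transformers (Vaswani et al., 2017) grows quadratically with the number of tokens. *Linear attention* (Katharopoulos et al., 2020; Choromanski et al., 2021) avoids this growth by approximating the attention kernel with $M$ features. The choice of $M$ then determines both cost and accuracy.

Nishikawa et al. (2025) choose $M$ for each layer from the degrees of freedom of its inputs. Their method rests on a theorem with two parts: an $L^2$ bound for the kernel, and an $L^2$ bound for the kernel integrated against a value function. They deduce both from a spectral approximation lemma of Bach (2017). That lemma applies the operator Bernstein inequality of Minsker (2017), which in turn uses the concavity theorem of Lieb (1973). Since neither conclusion measures the error in operator norm, it is natural to ask:

<p align="center"><em>Does the approximation theorem need operator concentration at all?</em></p>

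We show that it does not. This paper makes three contributions.

- We prove both parts of the theorem from *one lemma on averages of vectors*. We prove the lemma too, using the triangle inequality, Jensen's inequality and Markov's inequality.
- We keep *the same sample size, parameter range and probabilities*, with equal or smaller constants. The lemma also gives a bound that holds for all value functions at once.
- We resolve a discrepancy in the statement. The sample size condition contains $t^{-2}$ in Appendix A of Nishikawa et al. (2025), where the theorem is proved, but $t^{-1}$ in their Section 3.1. *Both parts are false with $t^{-1}$*, so the appendix version is the one we prove.

**Other related works.** Our lemma is a form of the classical Bernstein inequality in Hilbert space (Yurinskii, 1976; Pinelis and Sakhanenko, 1986; Pinelis, 1994), and we do not claim it as new. Its proof adapts Yurinskii's idea of revealing one summand at a time and using the triangle inequality. In place of the conditional expectation of the norm, we track an explicit upper bound for it.

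Vector inequalities have long been combined with the effective dimension in kernel regression (Caponnetto and De Vito, 2007). The closest calculation we know is that of Lin et al. (2017), who weight the error of an empirical integral operator by $(\Sigma+\lambda I)^{-1/2}$ on one side only. We borrow this weighting for the simultaneous bound. Rudi and Rosasco (2017) and Nguyen and Mücke (2023) use vector inequalities alongside operator inequalities to study random features. Applying a vector inequality to a random operator acting on a fixed vector is familiar from compressed sensing (Gross, 2011; Candès and Plan, 2011). Our use of Markov's inequality in part (i) follows Bach (2017) and Nishikawa et al. (2025). What we add is the observation that vector concentration alone gives the whole theorem, and an argument that loses nothing in the constants.

**Notations.** Unmarked norms and inner products are those of the real Hilbert space in which their arguments lie. We write $\|\cdot\|_{\mathrm{op}}$ for the operator norm. For $f,g\in L^2(\rho)$, the function $(f\otimes g)(x,y)=f(x)g(y)$ lies in $L^2(\rho\otimes\rho)$ and has norm $\|f\|\|g\|$. References to sections of Nishikawa et al. (2025) concern the arXiv version of July 2025.

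## 2 Attention Kernel and its Finite Dimensional Approximation

This section describes the setting, which is that of Bach (2017) and Nishikawa et al. (2025).

**Kernel and features.** Let $\rho$ be a probability measure on $\mathbb R^d$, and let $\tau$ be a probability measure on a measurable space $\mathcal Z$. Consider a continuous positive definite kernel
$$
K(x,y)=\mathbb E_{z\sim\tau}[\phi(x;z)\phi(y;z)],\qquad \phi\in L^2(\rho\otimes\tau).
$$
The attention kernel $\exp(x^\top y/\sqrt d)$ has such a representation whenever $K(x,x)$ is $\rho$-integrable (Choromanski et al., 2021). Given a density $q$ with respect to $\tau$, draw $z_1,\dots,z_M$ independently from $q\,d\tau$ and set
$$
\widehat K(x,y)=\frac1M\sum_{m=1}^M\frac{\phi(x;z_m)\phi(y;z_m)}{q(z_m)}.
$$
For a value function $v\in L^2(\rho)$, the exact and approximate attention-weighted sums are
$$
\Sigma v=\int v(x)K(x,\cdot)\,d\rho(x),\qquad \widehat\Sigma v=\int v(x)\widehat K(x,\cdot)\,d\rho(x).
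$$
The operator $\Sigma$ is positive semidefinite, with $\|\Sigma\|_{\mathrm{op}}\le\operatorname{tr}\Sigma=\int K(x,x)\,d\rho(x)<\infty$.

**Degrees of freedom.** For $\lambda>0$, define
$$
N_{q,\lambda}=\sup_{z\in\mathcal Z}\frac{\langle\phi(\cdot;z),(\Sigma+\lambda I)^{-1}\phi(\cdot;z)\rangle}{q(z)},
$$
with the convention $0/0=0$. We assume $0<N_{q,\lambda}<\infty$, so that the sample size condition below is meaningful. In particular, $\phi(\cdot;z)=0$ in $L^2(\rho)$ wherever $q(z)=0$. If $q$ is proportional to the numerator, then $N_{q,\lambda}$ equals the degrees of freedom $\operatorname{tr}\Sigma(\Sigma+\lambda I)^{-1}$. Our results allow any $q$.

## 3 Kernel Approximation via Averages of Vectors

We first state the lemma and the theorem, and then discuss the sample size condition.

### 3.1 One Lemma *Controls Both Errors*

**Concentration of an average.** The following lemma takes the place of the operator inequality.

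**Lemma 1.** *Let $N,\sigma>0$, $\delta\in(0,1)$ and $t\in(0,3]$. Let $M$ be a positive integer with*
$$
M\ge\frac{4N}{t^2}\log\frac{64N}{\delta t^2}.\tag{1}
$$
*Let $X,X_1,\dots,X_M$ be i.i.d. vectors in a separable Hilbert space such that*
$$
\|X\|\le N\sigma\ \text{ almost surely},\qquad \mathbb E\|X\|^2\le N\sigma^2.
$$
*Then, with probability at least $1-\delta$,*
$$
\Big\|\frac1M\sum_{m=1}^MX_m-\mathbb EX\Big\|\le t\sigma.
$$

**Error bounds for the kernel and the weighted sum.** Write $\psi=q(z)^{-1/2}\phi(\cdot;z)$ for one random feature. Then $\widehat K$ is an average of copies of $\psi\otimes\psi$, and $\widehat\Sigma v$ is an average of copies of $\langle\psi,v\rangle\psi$. Applying Lemma 1 to these vectors gives the theorem.

**Theorem 2** (Nishikawa et al., 2025, with explicit constants). *Let $\delta\in(0,1)$, $\lambda>0$ and $t\in(0,3]$, and assume (1) with $N=N_{q,\lambda}$. Set*
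$$
C_K^{(1)}=4\operatorname{tr}\Sigma,\qquad C_K^{(2)}=\|\Sigma\|_{\mathrm{op}}\operatorname{tr}\Sigma,\qquad C_K^{(3)}=\max\{\|\Sigma\|_{\mathrm{op}},\|\Sigma\|_{\mathrm{op}}^{1/2}\}.
$$

*(i) With probability at least $1-2\delta$,*
$$
\|K-\widehat K\|_{L^2(\rho\otimes\rho)}^2\le\lambda\, t\,\delta^{-1}C_K^{(1)}+t^2C_K^{(2)}.
$$

*(ii) Let $\alpha\in[0,1/2]$, $h\in L^2(\rho)$ and $v=(\Sigma+\lambda I)^{-\alpha}h$. With probability at least $1-\delta$,*
$$
\|\widehat\Sigma v-\Sigma v\|_{L^2(\rho)}\le\big(\lambda^{1-\alpha}+C_K^{(3)}\big)\,t\,\|h\|_{L^2(\rho)}.
$$

*Moreover, if $C_K^{(3)}$ is taken to be $\max\{\operatorname{tr}\Sigma,(\operatorname{tr}\Sigma)^{1/2}\}$, then the bound in (ii) holds for all $\alpha$ and $h$ on a single event of probability at least $1-\delta$.*

Appendix A proves Lemma 1 and Theorem 2 in full. The original statement asks only for constants depending on $K$, with $\rho$ fixed. Its proof arrives at $C_K^{(1)}=5\operatorname{tr}\Sigma$, the same $C_K^{(2)}$ and $C_K^{(3)}$, and an extra factor $\sqrt2$ in (ii). That statement fixes $\alpha$ and $h$ before the features are drawn. The last sentence of Theorem 2 also covers the stronger reading, in which they may depend on the features.

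**Why vectors suffice.** The squared norm of each summand has degree four in $\psi$. We bound one factor $\|\psi\|^2$ by $N_{q,\lambda}(\|\Sigma\|_{\mathrm{op}}+\lambda)$ and compute the expectation of the remaining factor exactly. The second moment therefore contains only one power of $N_{q,\lambda}$, as Lemma 1 requires.

The earlier route controls the stronger quantity
$$
\big\|(\Sigma+\lambda I)^{-1/2}(\Sigma-\widehat\Sigma)(\Sigma+\lambda I)^{-1/2}\big\|_{\mathrm{op}}.
$$
This takes trace exponentials, Lieb's theorem, an intrinsic dimension argument and a passage from matrices to operators. One must then invert the resulting tail bound and return to $L^2$ errors through operator and trace inequalities. Working with the $L^2$ errors directly removes these steps.

### 3.2 The Exponent of $t$ in the Sample Size

Condition (1) is the hypothesis of both theorems in Appendix A of Nishikawa et al. (2025). Their main text instead prints
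$$
M\ge\frac{4N_{q,\lambda}}{t}\log\frac{64N_{q,\lambda}}{\delta t}.\tag{2}
$$
The next result shows that (2) must be read as (1).

**Proposition 3.** *There are $K$, $\phi$, $\tau$ and $q$ for which both items of the original theorem fail under (2), for every choice of constants independent of $\lambda$, $t$ and $\delta$.*

The example, given in Appendix B, is an average of fair coin flips. Since (2) is exactly (1) with $\sqrt t$ in place of $t$, the conclusions of Theorem 2 do hold under (2) after the same substitution.

## 4 Conclusion

We gave an elementary proof of the theorem behind the selection of feature dimensions by degrees of freedom. Both errors are deviations of vector averages, and a single scalar induction bounds them with no loss in sample size, probability or constants.

**Limitation and Future Work.** Our argument bypasses the spectral approximation lemma of Bach (2017) and does not reprove it. That lemma gives the simultaneous form of (ii) with a constant depending on $\|\Sigma\|_{\mathrm{op}}$, whereas our simultaneous constant depends on $\operatorname{tr}\Sigma$. The stated theorem does not require this refinement. As in the original result, the weighted sums are unnormalized and the features are independent. Treating the softmax denominator and learned features would be a useful next step.

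---

# Appendix

## A Proof of Theorem 2

We use the following symbols and facts throughout.

- Put $N=N_{q,\lambda}$, $B=\Sigma+\lambda I$, $\kappa=\operatorname{tr}\Sigma$, $a=\|\Sigma\|_{\mathrm{op}}\le\kappa$ and $b=\|B\|_{\mathrm{op}}=a+\lambda$. Since $\lambda>0$, every real power of $B$ is a bounded bijection of $L^2(\rho)$. The functions $v$ in item (ii) therefore lie in $L^2(\rho)$.
- Put $\psi=q(z)^{-1/2}\phi(\cdot;z)$ with $z\sim q\,d\tau$. Fubini's theorem gives
$$
\mathbb E[\psi\otimes\psi]=K,\qquad \mathbb E[\langle\psi,v\rangle\psi]=\Sigma v,\qquad \mathbb E\|\psi\|^2=\kappa.\tag{3}
$$
- The definition of $N$ gives
$$
\|B^{-1/2}\psi\|^2\le N,\qquad\text{and hence}\qquad\|\psi\|^2\le Nb.\tag{4}
$$

**Proof of Lemma 1.** The deviation is at most $2N\sigma$ almost surely, which settles the case $N\le t/2$. Assume $N>t/2$, so that $t^2/N<2t\le6$.

Set $Y_m=tX_m/(2N\sigma)$, $w=t^2/(4N)$ and $V=Mw$. Then $\|Y_m\|\le3/2$ and $\mathbb E\|Y_m\|^2\le w$. For $0\le m\le M$, define
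$$
S_m=\sum_{j=1}^m(Y_j-\mathbb EY_j),\qquad R_m=\sqrt{\|S_m\|^2+(M-m)w}.
$$
Thus $R_0=\sqrt V$ and $R_M=\|S_M\|$, and the claim is that $\mathbb P(R_M>2V)\le\delta$.

Fix $Y_1,\dots,Y_{m-1}$, and let $\mathbb E_m$ denote expectation over $Y_m$. Expanding the square gives $\mathbb E_m\|S_m\|^2\le\|S_{m-1}\|^2+w$. Hence $\mathbb E_mR_m^2\le R_{m-1}^2$, and Jensen's inequality gives
$$
\mathbb E_mR_m\le R_{m-1}.
$$
The number $r=\sqrt{\|S_{m-1}-\mathbb EY_m\|^2+(M-m)w}$ does not depend on the value of $Y_m$. By the triangle inequality,
$$
|R_m-r|\le\|Y_m\|\le\tfrac32.
$$
For $|x|\le3/2$, the exponential series and $e^{3/2}<9/2$ give
$$
e^x-1-x\le\tfrac49\big(e^{3/2}-\tfrac52\big)x^2\le\tfrac89x^2.
$$
Combining the last three displays with $1+y\le e^y$, we obtain
$$
\mathbb E_me^{R_m}\le e^r\Big(1+\mathbb E_m[R_m-r]+\tfrac89w\Big)\le\exp\Big(R_{m-1}+\tfrac89w\Big).
$$
Induction on $m$, followed by the AM–GM inequality $\sqrt V\le\frac94+\frac V9$, yields
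$$
\mathbb Ee^{R_M}\le\exp\Big(\sqrt V+\tfrac89V\Big)\le e^{9/4+V}\le10\,e^V.
$$
Condition (1) says that $e^{-V}\le\delta t^2/(64N)$. Markov's inequality now gives
$$
\mathbb P(R_M>2V)\le10\,e^{-V}\le\frac{10\,\delta t^2}{64N}\le\frac{60}{64}\,\delta\le\delta.\qquad\blacksquare
$$

It remains to choose $X$ and $\sigma$ for each assertion of the theorem.

**Proof of item (i).** Take $X=\psi\otimes\psi$ and $\sigma^2=b\max\{b,\kappa\}$. By (3) and (4),
$$
\|X\|=\|\psi\|^2\le Nb\le N\sigma,\qquad \mathbb E\|X\|^2\le Nb\,\kappa\le N\sigma^2.
$$
Let $\varepsilon=\|\widehat K-K\|$. The triangle inequality gives $\mathbb E\varepsilon\le2\,\mathbb E\|X\|=2\kappa$. By Lemma 1 and Markov's inequality, with probability at least $1-2\delta$ we have both
$$
\varepsilon\le t\sigma\qquad\text{and}\qquad\varepsilon\le2\kappa/\delta.
$$
If $b\le\kappa$, then
$$
\varepsilon^2\le t^2(a+\lambda)\kappa\le t^2a\kappa+3t\lambda\kappa.
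$$
If $b>\kappa$, then $\varepsilon\le ta+t\lambda$, so $2\varepsilon^2\le2ta\varepsilon+2t\lambda\varepsilon\le t^2a^2+\varepsilon^2+2t\lambda\varepsilon$. Hence
$$
\varepsilon^2\le t^2a^2+2t\lambda\varepsilon\le t^2a\kappa+4t\lambda\kappa/\delta.
$$
In both cases $\varepsilon^2\le\lambda t\delta^{-1}C_K^{(1)}+t^2C_K^{(2)}$. $\blacksquare$

**Proof of item (ii).** We may assume $h\ne0$. Take $X=\langle\psi,v\rangle\psi$ and $\sigma=\sqrt b\,\|B^{1/2}v\|$. By (3), (4) and the Cauchy–Schwarz inequality,
$$
\|X\|=|\langle B^{-1/2}\psi,B^{1/2}v\rangle|\,\|\psi\|\le N\sigma,\qquad \mathbb E\|X\|^2\le Nb\,\langle v,\Sigma v\rangle\le N\sigma^2.
$$
Since $\alpha\le1/2$, we have $\|B^{1/2}v\|=\|B^{1/2-\alpha}h\|\le b^{1/2-\alpha}\|h\|$. Lemma 1 gives, with probability at least $1-\delta$,
$$
\|\widehat\Sigma v-\Sigma v\|\le t\sigma\le(a+\lambda)^{1-\alpha}\,t\,\|h\|.
$$
Finally, $1-\alpha\in[1/2,1]$ implies
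$$
(a+\lambda)^{1-\alpha}\le\lambda^{1-\alpha}+a^{1-\alpha}\le\lambda^{1-\alpha}+\max\{a,\sqrt a\}.\tag{5}
$$
This is the required bound. $\blacksquare$

**Proof of the simultaneous bound.** Take $X=\psi\otimes B^{-1/2}\psi$ and $\sigma^2=\kappa+\lambda\ge b$. By (3) and (4),
$$
\|X\|\le N\sqrt b\le N\sigma,\qquad\mathbb E\|X\|^2\le N\kappa\le N\sigma^2.
$$
By Lemma 1, the function $G=\frac1M\sum_mX_m-\mathbb EX$ satisfies $\|G\|\le t\sigma$ with probability at least $1-\delta$. This event does not involve $\alpha$ or $h$.

For every $v\in L^2(\rho)$ we have $\int X(\cdot,y)(B^{1/2}v)(y)\,d\rho(y)=\langle\psi,v\rangle\psi$. On the event above, the Cauchy–Schwarz inequality therefore gives, for all $\alpha$ and $h$,
$$
\|\widehat\Sigma v-\Sigma v\|=\Big\|\int G(\cdot,y)(B^{1/2}v)(y)\,d\rho(y)\Big\|\le t\sigma\,b^{1/2-\alpha}\|h\|\le(\kappa+\lambda)^{1-\alpha}\,t\,\|h\|.
$$
Now apply (5) with $\kappa$ in place of $a$. $\blacksquare$

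## B Proof of Proposition 3

Let $\rho$ be arbitrary, let $\tau$ be uniform on $\{0,1\}$, and set $q\equiv1$ and $\phi(x;z)=\sqrt2\,z$. Then $K\equiv1$ and $N_{q,\lambda}=2/(1+\lambda)\le2$. The difference $\widehat K-K$ is the constant function with value
$$
\xi_M=\frac1M\sum_{m=1}^M(2z_m-1),
$$
which is an average of independent uniform signs. For $t\in(0,1)$, choose
$$
\lambda=t,\qquad\delta=\tfrac14,\qquad\alpha=0,\qquad h\equiv1,\qquad M=\Big\lceil\frac8t\log\frac{512}t\Big\rceil.
$$
Condition (2) holds. Either item of the theorem would then imply $\mathbb P(|\xi_M|\le Ct)\ge1/2$ for some $C$ independent of $t$.

As $t\to0$, the central limit theorem shows that $\sqrt M\,\xi_M$ converges in distribution to a standard Gaussian, while $t\sqrt M\to0$. Hence $\mathbb P(|\xi_M|\le Ct)\to0$, a contradiction. $\blacksquare$
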